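\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obsr}[thm]{Observation}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\tpr}{\mathsf{tpr}}
\newcommand{\fpr}{\mathsf{fpr}}

\title{The Computational Price of Equal Opportunity:\\ Tight Lower Bounds for Multi-Stage Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm passes applicants from $m$ groups through $k$ fixed tests, and chooses at each stage how often to promote those who pass and those who fail. It wants to maximize a linear combination of precision and recall subject to Equal Opportunity. Blum, Stangl and Vakilian solve this problem exactly in time $O(k^m2^{km})$, and within a factor $1-\epsilon$ in time roughly proportional to $\epsilon^{-4}$.

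We determine how far both algorithms can be improved. Let $R=\min\{2^k,1/\epsilon\}$. Up to polynomial factors, time $R$ suffices for any number of groups. Under the Strong Exponential Time Hypothesis, time $R^{1-\delta}$ does not, even when the number of groups is a constant depending on $\delta$, and even when $\epsilon=2^{-k}$.

In contrast, a single group can be handled in time $\sqrt R$, and without the fairness constraint any number of groups can be handled in time $\epsilon^{-1/2}$. This last exponent is also optimal. Thus Equal Opportunity squares the cost of accuracy, and it does so already for two groups. Finally, if Equal Opportunity is required after every stage, we show that it is NP-hard to improve on a trivial $2$-approximation.
\end{abstract}

\section{Introduction}
Suppose a firm screens applicants with a fixed sequence of cheap pass/fail tests and interviews everyone who gets through. The tests behave differently on different demographic groups. The firm cannot redesign them, but for each group and stage it can choose how much to rely on the result. It cares about \emph{recall}, the fraction of qualified applicants who are interviewed, and \emph{precision}, the fraction of interviews spent on qualified applicants. A regulator imposes Equal Opportunity~\cite{HPS}, so recall must be the same in every group.

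Blum, Stangl and Vakilian~\cite{BSV} introduced this model and studied how to maximize a linear combination of the two quantities. For $k$ tests and $m$ groups, they give an exact algorithm with running time $O(k^m2^{km})$ and an FPTAS with running time $O(mk^5\epsilon^{-4}\log^4(1/\epsilon))$. We ask how much of this time is necessary, and how much of it is due to fairness.

To see why fairness might cost time, first imagine a single group. The firm then picks a subset of the tests, much as in a knapsack problem, and two shortcuts are available. It can search the two halves of the pipeline separately. Also, the objective is smooth, so missing the ideal recall by $x$ costs only about $x^2$. With several groups, each has its own subset, and the resulting recalls must agree. A disagreement of $x$ has to be repaired by randomizing, at a cost proportional to $x$. We show that this coupling removes both shortcuts.

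\subsection{Our Results}
We write $O^*$ to hide factors polynomial in the input length, and put $R=\min\{2^k,1/\epsilon\}$. Our main result, Theorem~\ref{thm:main}, assumes the Strong Exponential Time Hypothesis (SETH). It says that for every $\delta>0$ there is a number of groups for which the problem cannot be solved in time $O^*(R^{1-\delta})$. This holds for every objective that puts positive weight on both precision and recall. One family of instances is hard in both parameters at once, so a tradeoff such as $O^*(2^{k/2}\epsilon^{-1/3})$ is excluded too.

We complement the lower bound with algorithms. In the table, polynomial factors are omitted, and ``tight'' means that the exponent is optimal under SETH.
\begin{center}
\begin{tabular}{lll}
\toprule
Setting & Exact & Within a factor $1-\epsilon$\\
\midrule
Equal Opportunity, previous bounds~\cite{BSV} & $k^m2^{km}$ & $\epsilon^{-4}$\\
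Equal Opportunity & $2^k$, tight & $\epsilon^{-1}$, tight already for $m=2$\\
One group & $2^{k/2}$ & $\epsilon^{-1/2}$, tight\\
No fairness constraint, any $m$ & & $\epsilon^{-1/2}$, tight\\
\bottomrule
\end{tabular}
\end{center}

The reduction encodes a truth assignment in the common recall, and each group checks a few of the clauses. The difficulty is that the objective itself prefers some recalls to others, and this preference would swamp the penalty for a violated clause. We cancel it by designing a population whose tradeoff between precision and recall follows a level curve of the objective to arbitrarily high order (Lemma~\ref{lem:flat}).

\subsection{Related Work}
The closest work is~\cite{BSV}. We use its model, its Opportunity Ratio policy, and its lemma that each group needs at most one randomized stage. It gives no lower bound on running time, and we know of no later one for this problem.

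Fairness in pipelines was studied earlier by Bower et al.~\cite{Bower}, by Dwork and Ilvento~\cite{DI}, and, for repeated noisy tests, by Cohen, Lipton and Mansour~\cite{CLM}. Emelianov et al.~\cite{Emelianov} compare fairness at every stage with fairness at the end in terms of utility, whereas our comparison is computational. Hardness is known for learning non-discriminatory predictors~\cite{Woodworth} and for repairing a calibrated screening classifier~\cite{Okati}. Those results concern the choice of a classifier. Here the tests are fixed and their statistics are known.

Our problem is related to Subset Sum and to its multiplicative versions~\cite{Ng}. Subset Sum on $n$ items can be solved in time $O^*(2^{n/2})$ by meeting in the middle~\cite{HS}, and a recent preprint reports $O(2^{0.49n})$~\cite{OpenAI}. So a reduction that turns its items into the tests of a group cannot establish a bound of $2^k$. The SETH lower bounds of Abboud et al.~\cite{ABHS}, and those of Bringmann, D\"urr and W\k{e}grzycki~\cite{BDW} for bin packing, are in terms of the magnitude of the numbers. We use~\cite{ABHS} in our warm-up. The main reduction instead starts from the textbook digit encoding of satisfiability as Subset Sum, and spreads it over several groups.

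Our algorithms apply standard tools: trimming~\cite{IK}, meeting in the middle~\cite{HS}, and approximation of convex curves~\cite{Dudley,DY}.

\subsection{Roadmap}
Section~\ref{sec:prelim} gives the model and an example. Section~\ref{sec:lower} proves the lower bounds, first for one or two groups and then in general. Section~\ref{sec:upper} gives the algorithms. Section~\ref{sec:alt} considers Equal Opportunity at every stage.

\section{Preliminaries}\label{sec:prelim}
\subsection{Definitions}
There are $m$ disjoint groups. The qualified and unqualified members of group $X$ make up fractions $q_X$ and $u_X$ of the population, and $Q=\sum_Xq_X>0$. All input numbers are rational.

\begin{defn}[\bf Tests and Policies]
At stage $i\in[k]$, qualified and unqualified members of $X$ pass with probabilities $\tau^i_{X1}>\tau^i_{X0}\ge0$, independently across stages. A policy promotes them with probability $\pi^i_{X1}$ after a pass and $\pi^i_{X0}$ after a failure. They therefore survive the stage with probabilities
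\[
M^i_X=\tau^i_{X1}\pi^i_{X1}+(1-\tau^i_{X1})\pi^i_{X0},\qquad
N^i_X=\tau^i_{X0}\pi^i_{X1}+(1-\tau^i_{X0})\pi^i_{X0}.
\]
We put $\tpr_X=\prod_iM^i_X$ and $\fpr_X=\prod_iN^i_X$, and call $\fpr_X/\tpr_X$ the \emph{ratio} of $X$. The policy satisfies \emph{Equal Opportunity} if all the $\tpr_X$ are equal.
\end{defn}

We write a test as $(\tau_1,\tau_0)$. A group \emph{uses} it if $(\pi_1,\pi_0)=(1,0)$ and \emph{bypasses} it if $(\pi_1,\pi_0)=(1,1)$. For a given group, let $p_S$ be the pair $(\tpr,\fpr)$ obtained by using the tests in $S\subseteq[k]$ and bypassing the rest. To \emph{thin} a group is to multiply both promotion probabilities at one stage by the same factor. This lowers its $\tpr$ to any desired positive value and keeps its ratio.

\begin{defn}[\bf Objective]
The recall is $r=\sum_Xq_X\tpr_X/Q$. Let $y=\sum_Xu_X\fpr_X/Q$, and let $W=y/r$ be the number of wasted interviews per qualified interviewee. The precision is $1/(1+W)$. For a fixed rational $\alpha\in(0,1)$, the \emph{value} of the policy is
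\[
F(r,W)=(1-\alpha)r+\frac{\alpha}{1+W}.
\]
A policy with $r=0$ has value $0$.
\end{defn}

Under Equal Opportunity, $W$ is the sum of the groups' ratios with \emph{weights} $u_X/Q$. Any nonnegative weights can be realized by taking $1/Q$ to be one plus their sum. We will describe populations by their weights.

\begin{obsr}\label{obs:stage}
For a test $(\tau_1,\tau_0)$, the least $N$ compatible with a given $M$ is $n(M)$, where $n$ is the piecewise linear function through $(0,0)$, $(\tau_1,\tau_0)$ and, if $\tau_1<1$, $(1,1)$. The quotient $n(M)/M$ is nondecreasing and at least $\tau_0/\tau_1$.
\end{obsr}
Indeed, the possible pairs $(M,N)$ form a parallelogram, and $n$ is its lower boundary.

\begin{lem}[{\bf One Randomized Stage}, after {\cite[Lemma 4.5]{BSV}}]\label{lem:one}
Fix a group and $r\in(0,1]$. Among policies with $\tpr=r$, the least $\fpr$ is attained by one that uses or bypasses every test except at most one.
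\end{lem}
A short proof of this form of the lemma is in Appendix~\ref{app:prelim}. Next, the level curve $F=v$ is the graph $W=H_v(r)$, where
\[
H_v(r)=\frac{\alpha}{v-(1-\alpha)r}-1,\qquad 0\le r<\frac{v}{1-\alpha}.
\]

\begin{obsr}\label{obs:convex}
Over the convex hull of finitely many points $(r,y)$, the value is maximized at one of those points.
\end{obsr}
This holds because, for $v>0$, the points of value at most $v$ are those with $r<v/(1-\alpha)$ and $y\ge rH_v(r)$, and the function $rH_v(r)$ is convex.

\subsection{Formal Problem Statement and an Illustrative Example}
Let $\opt$ be the largest value of an Equal Opportunity policy. To \emph{solve the problem to accuracy $\epsilon$} is to output a number in $[(1-\epsilon)\opt,\opt]$. Our lower bounds apply to this task, and our algorithms also output a policy with that value.

SETH~\cite{IP} states that for every $\delta>0$ there is an $h$ such that $h$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\delta)n})$. We use two known consequences.
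\begin{itemize}
\item[(S1)] For every $\delta>0$ there are $h,C$ such that $h$-SAT with $n$ variables and at most $Cn$ clauses cannot be solved in time $O(2^{(1-\delta)n})$. This follows from the Sparsification Lemma~\cite{IPZ}.
\item[(S2)] For every $\delta>0$, Subset Sum with $n$ positive integers and target $T$ cannot be solved in time $T^{1-\delta}2^{o(n)}$~\cite{ABHS}.
\end{itemize}

\paragraph{Equal Opportunity asks for a common subset product:}
Give group $A$ the tests $(\frac12,\frac14)$ and $(\frac23,\frac49)$, and give group $B$ the tests $(\frac34,\frac9{16})$ and $(\frac49,\frac{16}{81})$. Each test has $\tau_0=\tau_1^2$, so every point $p_S$ lies on the parabola $\fpr=\tpr^2$. A randomized stage follows a chord, which lies above the parabola. Group $A$ can therefore be on the parabola only at recalls $1,\frac23,\frac12,\frac13$, and group $B$ only at $1,\frac34,\frac49,\frac13$. To put both there without bypassing everything, the firm has to find the common product $\frac13$.

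\section{Lower Bounds for Linear Combinations of Precision and Recall}\label{sec:lower}
We begin by making the example quantitative. A \emph{power group} with integer exponent $\mu\ge1$ has tests $(\tau_i,\tau_i^{\mu+1})$ with $0<\tau_i<1$. If it uses a set of tests and bypasses the rest, its ratio is exactly $\tpr^\mu$. Define
\[
d(r)=\min_{S\subseteq[k]}\Big|\ln r-\sum_{i\in S}\ln\tau_i\Big|.
\]

\begin{lem}[\bf Penalty for Randomizing]\label{lem:power}
Suppose that $\tau_i\le1-\omega$ for all $i$. If a power group has $\tpr=r>0$, its ratio is at least $r^\mu\big(1+r^2\omega\,d(r)/2\big)$.
\end{lem}
\begin{proof}
Fix a stage with $\tau=\tau_i$ and survival probability $M\ge r$. Let $d_i$ be the distance from $\ln M$ to $\{0,\ln\tau\}$. We claim that
\begin{equation}\label{eq:stage}
n(M)\ge M^{\mu+1}\big(1+r^2\omega d_i/2\big).
\end{equation}
If $M<\tau$, then $n(M)=M^{\mu+1}(\tau/M)^\mu\ge M^{\mu+1}(1+d_i)$.

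If $M\ge\tau$, then $n(M)-M^{\mu+1}$ equals $(M-\tau)(1-M)$ times the second divided difference of $x^{\mu+1}$ at $\tau,M,1$. That difference is the sum of all monomials of degree $\mu-1$ in these three numbers, so it is at least $1$. Since $e^{-d_i}\ge M$, both $M-\tau$ and $1-M$ are at least
\[
M(1-e^{-d_i})\ge Md_ie^{-d_i}\ge r^2d_i.
\]
They add up to $1-\tau$, so one of them is at least $\omega/2$. This proves~\eqref{eq:stage}. Now multiply over the stages and use $\sum_id_i\ge d(r)$.
\end{proof}

Below, $c$ denotes a positive constant that may change from line to line. Constants may depend on $\alpha$ and $\delta$, but not on the instance being reduced, which we take to be sufficiently large.

\subsection{The Cost of Accuracy for One and Two Groups}
As a warm-up, we bound the dependence on $\epsilon$ alone.

\begin{thm}[\bf One Group versus Two Groups]\label{thm:warm}
Assume SETH and let $\delta>0$. The problem cannot be solved to accuracy $\epsilon$ in time $O^*(\epsilon^{-1/2+\delta})$ for one group, or in time $O^*(\epsilon^{-1+\delta})$ for two groups. Unconditionally, computing $\opt$ is NP-hard even for one group.
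\end{thm}
\begin{proof}
Let $w=(1-\alpha)^{-\mu}$ and $G(r)=F(r,wr^\mu)$, extended continuously by $G(0)=\alpha$. As $\mu\to\infty$, we have $G(1)\to1-\alpha$, and $G(r)\to(1-\alpha)r+\alpha$ for each $r<1-\alpha$. Since $(1-\alpha)^2+\alpha$ exceeds both $\alpha$ and $1-\alpha$, we can fix $\mu\ge2$ so that $G$ attains its maximum $v$ only in $(0,1)$.

The sign of $G''(r)$ is that of $2\mu wr^\mu/(1+wr^\mu)-(\mu-1)$, which is strictly increasing in $r$. So the maximizer $r_0$ is unique and $G''(r_0)<0$. It follows that
\begin{equation}\label{eq:peak}
G(r)\le v-c(r-r_0)^2\qquad\text{for all }r\in[0,1].
\end{equation}
The constants $r_0$ and $v$ are algebraic, so their digits can be computed in polynomial time.

Take a Subset Sum instance with $n$ items, each at most the target $T$. Let $U=nT+1$. Add $U$ to every item, add $n$ new items equal to $U$, and change the target to $T'=T+nU$. Reducing modulo $U$ shows that no solution is created, and the new items complete any old solution. Call the resulting items $a_1,\dots,a_k$, and put $\sigma=\ln(1/r_0)/T'=\Theta(1/(n^2T))$.

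Let $A$ be a power group with exponent $\mu$ and rational $\tau_i$ satisfying $|\ln\tau_i+\sigma a_i|\le\sigma^3/k$. Let $B$ be a power group with exponent $\mu$ and rational $\tau_i$ satisfying $|\ln(\tau_i/r_0)|\le\sigma^3/k$. Lemma~\ref{lem:power} applies to both with $\omega=\Theta(1/n)$. The one-group instance is $A$ with weight $w$. The two-group instance is $A$ and $B$, each with weight $w/2$.

If a solution exists, let $A$ use its tests, let $B$ use one test, and thin. In both instances, $\opt\ge v-O(\sigma^3)$.

Suppose there is no solution. Take a policy with recall $r>0$ and put $x=|\ln(r/r_0)|$. Its value is at most $G(r)$, and $d_A(r)+x\ge\sigma-\sigma^3$.

\paragraph{One group.} If $x\ge\sigma/2$, then~\eqref{eq:peak} bounds the value by $v-c\sigma^2$. Otherwise $d_A(r)\ge\sigma/3$, and Lemma~\ref{lem:power} bounds it by $v-c\omega\sigma$. Hence $\opt\le v-c\sigma^2$.

\paragraph{Two groups.} If $x\ge\frac12\ln(1/r_0)$, then~\eqref{eq:peak} bounds the value by $v-c$. Otherwise $d_B(r)\ge x-\sigma^3$, so $d_A(r)+d_B(r)\ge\sigma/2$. Lemma~\ref{lem:power} now gives $\opt\le v-c\omega\sigma$.

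\medskip
Both reductions take polynomial time. Subset Sum is decided by taking $1/\epsilon=O(n^4T^2)$ in the first and $1/\epsilon=O(n^3T)$ in the second. The running-time bounds follow from (S2).
\end{proof}

\subsection{A Simultaneous Lower Bound in the Number of Tests and the Accuracy}
We now state the main result.

\begin{thm}[\bf Main Lower Bound]\label{thm:main}
Assume SETH. For every rational $\alpha\in(0,1)$ and every $\delta\in(0,1)$ there is an $m$ such that the following holds for every rational $\theta>0$. Pipelines with $m$ groups and $k$ tests cannot be solved to accuracy $\epsilon=2^{-\lceil\theta k\rceil}$ in time
\[
O^*\big(\min\{2^k,1/\epsilon\}^{1-\delta}\big).
\]
In particular, they cannot be solved exactly in time $O^*(2^{(1-\delta)k})$.
\end{thm}

The warm-up had one target recall. Here there must be nearly $2^k$ candidates, and the groups together must select one. We first isolate that search problem.

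\begin{defn}[\bf Common Sum]
A \emph{list} consists of an offset and some items, all nonnegative integers. Its \emph{sums} are the numbers obtained by adding a subset of the items to the offset. An instance of size $b$ consists of lists with at most $b$ items each and all sums below $2^b$. The question is whether some number is a sum of every list.
\end{defn}

\begin{lem}\label{lem:common}
Assume SETH. For every $\delta\in(0,1)$ there is an $m_0$ such that Common Sum with $m_0$ lists cannot be solved in time $O(2^{(1-\delta)b})$.
\end{lem}
\begin{proof}
Take $h,C$ from (S1) for $\delta/2$, and a formula on variables $x_1,\dots,x_n$. Divide its clauses into $m_0-1$ batches of $g=\lceil Cn/(m_0-1)\rceil$ clauses, repeating clauses if needed. Our numbers consist of $n$ low-order bits followed by $g$ digits in base $2h$. Let $E_j=2^n(2h)^{j-1}$ be the unit of digit $j$. All batches share these $g$ digits.

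The reference list has offset $h\sum_jE_j$ and items $2^{i-1}$ for $i\in[n]$. Its sums are the numbers all of whose $g$ digits equal $h$.

Each batch also gets a list. Let $\nu_j$ be the number of negated literals in its $j$th clause. Let $e_{ij}$ be the number of positive occurrences of $x_i$ in that clause minus the number of negated ones. The offset is $\sum_j\nu_jE_j$. There is an item $2^{i-1}+\sum_je_{ij}E_j$ for each variable, and there are $h-1$ slack items $E_j$ for each $j$.

Choose the items of the true variables of an assignment, together with $s_j$ copies of $E_j$. The low bits of the sum spell out the assignment. Digit $j$ is $s_j$ plus the number of true literals in clause $j$. This lies in $[0,2h-1]$, so there are no carries, and it can be made equal to $h$ exactly when the clause is satisfied. Hence a common sum exists if and only if the formula is satisfiable.

If an item $a$ is negative, add $a$ to the offset and replace the item by $-a$. This keeps the set of sums, and the final offset is the least sum, so it is nonnegative. Since $2h\le2^h$, the instance has size $b=n+hg$. For a large constant $m_0$ we have $b\le(1+\delta/2)n$, and so $(1-\delta)b\le(1-\delta/2)n$.
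\end{proof}

Next we make the objective nearly indifferent among the candidates. Power groups with exponents $j$ and weights $w_j$ have $W=\sum_jw_jr^j$ when none of them randomizes. We want this polynomial to follow a level curve. Its coefficients are population weights, so they must be nonnegative.

\begin{lem}[\bf Flattening the Objective]\label{lem:flat}
For every integer $D\ge1$ there are rationals $r_0\in(0,1)$ and $v>1-\alpha$, and a polynomial $P(r)=\sum_{j=1}^Jw_jr^j$ with positive rational coefficients, such that
\[
P(r)-H_v(r)=O(|r-r_0|^D)\qquad\text{on }[0,1].
\]
\end{lem}
\begin{proof}
Let $\kappa=\alpha/(1-\alpha)$. Choose an integer $\ell>2^{D+1}(1+\kappa)/\kappa$ and a rational $r_0<1$ with $r_0^{2D\ell+1}\ge1/2$. Put $v=(1-\alpha)/r_0$ and $z=r/r_0$. Then
\[
H_v(r)=\frac{\kappa r_0}{1-r_0^2z}-1=(\kappa r_0-1)+\sum_{j\ge1}\kappa r_0^{2j+1}z^j.
\]
The coefficients of $z,\dots,z^{D\ell}$ are at least $\kappa/2$. To remove the constant term, subtract
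\[
\frac{\kappa r_0-1}{\ell}\sum_{s=1}^{\ell}(1-z^s)^D,
\]
which has degree at most $D\ell$ and vanishes to order $D$ at $z=1$. For $j\ge1$, the coefficient of $z^j$ in the sum has absolute value at most $2^D$, because each binomial coefficient $\binom Di$ contributes for at most one $s$. So the coefficient of $z^j$ in the series changes by at most $(1+\kappa)2^D/\ell<\kappa/2$, and stays positive.

It remains to truncate the series. For $J\ge D\ell$, the terms of degree greater than $J$ add up to
\[
T_J(z)=\frac{\kappa r_0^{2J+3}z^{J+1}}{1-r_0^2z}.
\]
Replace them by $z$ times the Taylor polynomial of degree $D-1$ of $T_J(z)/z$ at $z=1$. The change vanishes to order $D$ at $z=1$. The replacement is a rational combination of $z,\dots,z^D$, and its coefficients tend to $0$ as $J\to\infty$. For large $J$, all coefficients therefore remain positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
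We may assume that $\delta$ is rational. Take $m_0$ from Lemma~\ref{lem:common} for $\delta/2$. Let $\gamma=\delta/6$, fix an integer $D>2+1/\gamma$, and take $r_0,v,P$ from Lemma~\ref{lem:flat}. Write $H=H_v$, and fix an integer $K\ge1+\max_{[0,1]}|P'-H'|$. Given a Common Sum instance of size $b$, set
\[
k=\left\lceil\frac{(1+3\gamma)b}{\min\{1,\theta\}}\right\rceil,\quad
U=2^b,\quad \omega=2^{-\lceil\gamma b\rceil},\quad
\sigma=\frac{2\omega}{U},\quad \zeta=10kb\omega,\quad \Delta=\sigma\omega.
\]
On a logarithmic scale, the candidate recalls will have spacing $\sigma$ and lie within $\zeta$ of $r_0$. The gap in value will be of order $\Delta=\Theta(2^{-(1+2\gamma)b})$. By the choice of $D$,
\begin{equation}\label{eq:scales}
\zeta^D=o(\Delta),\qquad k\sigma^3=o(\Delta),\qquad \Delta=o(\zeta),\qquad \zeta=o(1).
\end{equation}

\paragraph{Making all items large.}
In each list, add $U$ to every item and append the items $2^iU$ for $0\le i\le\log_2b$. Then append copies of $U$ until there are $k-1$ items. A new sum reduces modulo $U$ to an old sum. Conversely, if $s$ was a sum, then $s+bU$ is now a sum. So the answer is unchanged. Every item is now at least $U$, and every sum is at most $2kbU$.

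\paragraph{The pipeline.}
For each list and each $j\in[J]$, create a power group with exponent $j$ and weight $w_j/m_0$. If the list has offset $o$, the first test has $\tau=r_0e^{-\sigma o}$. Each item $a$ gives another test with $\tau=e^{-\sigma a}$. Round these numbers to rationals with $O(b)$ bits, changing each logarithm by at most $\sigma^3$. Every $\tau$ is then at most $1-\omega$, and the product of all of them in a group is at least $r_1:=r_0e^{-\zeta/2}$.

Add one more group, the \emph{gate}, with weight $K$ and every test equal to $(r_0,0)$. The number of groups is $m=m_0J+1$, which depends only on $\alpha$ and $\delta$.

\paragraph{If there is a common sum $s$.}
Put $r_s=r_0e^{-\sigma s}\in[r_1,r_0]$. Each power group uses its first test and the tests of items that produce $s$. The gate uses one test, which gives it ratio $0$. Thin all groups to the least $\tpr$. Then $r=r_s+O(k\sigma^3)$ and
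\[
W=P(r_s)+O(k\sigma^3)=H(r_s)+O(\zeta^D+k\sigma^3).
\]
By~\eqref{eq:scales}, $\opt\ge v-o(\Delta)$.

\paragraph{If there is no common sum.}
Take any Equal Opportunity policy with recall $r>0$. Lemma~\ref{lem:power} shows that the power groups contribute at least $P(r)$ to $W$. Also, $1+H$ is positive and bounded on $[0,1]$, so
\begin{equation}\label{eq:loss}
W\ge H(r)+x\quad\Longrightarrow\quad F(r,W)\le v-cx\qquad(0\le x\le1).
\end{equation}
We show that the value is at most $v-c\Delta$.

\smallskip\noindent\emph{Case 1: $|\ln(r/r_0)|\le\zeta$.}
Some list has no sum at distance less than $1/2$ from $\ln(r_0/r)/\sigma$, since otherwise the nearest integer would be a common sum. Consider a power group of that list. If $S$ contains the first test, then $\sum_{i\in S}\ln\tau_i$ differs from $\ln r$ by at least $\sigma/2-k\sigma^3$. If it does not, then this sum is at least $-\zeta/2$, whereas $\ln r\le\ln r_0+\zeta$. Hence $d(r)\ge\sigma/3$. By Lemmas~\ref{lem:power} and~\ref{lem:flat},
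\[
W\ge P(r)+c\Delta\ge H(r)+c\Delta-O(\zeta^D).
\]
Now apply~\eqref{eq:scales} and~\eqref{eq:loss}.

\smallskip\noindent\emph{Case 2: $r<r_0e^{-\zeta}$.}
By Observation~\ref{obs:stage}, a power group with exponent $j$ has ratio at least $(\prod_i\tau_i)^j\ge r_1^j$. So $W\ge P(r_1)$, and
\[
F(r,W)\le F(r_1,P(r_1))-(1-\alpha)(r_1-r)\le v+O(\zeta^D)-c\zeta.
\]

\smallskip\noindent\emph{Case 3: $r>r_0e^{\zeta}$.}
The gate cannot use any test, since its $\tpr$ would then be at most $r_0$. By Lemma~\ref{lem:one}, its $\fpr$ is at least $(r-r_0)/(1-r_0)$, so its ratio is at least $r-r_0$. Since $P(r_0)=H(r_0)$, the choice of $K$ gives
\[
W\ge P(r)+K(r-r_0)\ge H(r)+(r-r_0)\ge H(r)+c\zeta,
\]
and~\eqref{eq:loss} applies.

\paragraph{Running time.}
The construction takes polynomial time. We have $\epsilon\le2^{-(1+3\gamma)b}=o(\Delta)$, so solving the pipeline to accuracy $\epsilon$ decides Common Sum. On the other hand, $\min\{2^k,1/\epsilon\}=O(2^{(1+\delta/2)b})$ and $(1+\delta/2)(1-\delta)<1-\delta/2$. An algorithm with the stated running time would therefore contradict Lemma~\ref{lem:common}.
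\end{proof}

\begin{rem}
The weights, and hence the base rate $Q$, are constants depending only on $\alpha$ and $\delta$. The groups can also be given equal sizes. Fix an integer $m'\ge m/Q$ and split each group $X$ into more than $m'u_X$ identical copies, using $m'$ copies in all. Give each copy enough qualified members to bring its size to $1/m'$. This changes neither $Q$ nor $\opt$.
\end{rem}

\section{Matching Algorithms With and Without Equal Opportunity}\label{sec:upper}
\subsection{Any Number of Groups Subject to Equal Opportunity}
The groups interact only through their common recall, so there is no need to enumerate their policies jointly.

\begin{thm}[\bf Upper Bound with Equal Opportunity]\label{thm:fair}
For any number of groups, an optimal Equal Opportunity policy can be found in time $O^*(2^k)$, and a $(1-\epsilon)$-approximate one in time $O^*(1/\epsilon)$.
\end{thm}
\begin{proof}
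For each group, take the segments joining $p_S$ to $p_{S\cup\{i\}}$ and those joining $p_S$ to the origin. Every point on these $O(k2^k)$ segments is achieved by a policy. By Observation~\ref{obs:stage} and Lemma~\ref{lem:one}, their lower envelope gives the least $\fpr$ at each $\tpr$. The lower envelope of $s$ segments can be computed with $O(s\log s)$ operations~\cite{Hershberger}.

Between consecutive breakpoints of the $m$ envelopes, the best Equal Opportunity point $(r,y)$ moves along a segment. By Observation~\ref{obs:convex}, it suffices to try the $O^*(2^k)$ breakpoints, which are rationals of polynomial length. The approximate version is a routine trimming argument, given in Appendix~\ref{app:upper}.
\end{proof}

\subsection{A Square-Root Speedup Without the Constraint}
Without Equal Opportunity, only the convex hull of each group's options matters, and convex curves have short approximations.

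\begin{thm}[\bf Upper Bound without Equal Opportunity]\label{thm:free}
Without the fairness constraint, a $(1-\epsilon)$-approximate policy for any number of groups can be found in time $O^*(\epsilon^{-1/2})$. For one group, an optimal policy can be found in time $O^*(2^{k/2})$.
\end{thm}
\begin{proof}
We may assume that $N=n(M)$ at every stage. Then $(M,N)$ is a convex combination of $(0,0)$, $(\tau_1,\tau_0)$ and $(1,1)$. Expanding the product over stages shows that each group's pair $(\tpr,\fpr)$ lies in the convex hull of the origin and its points $p_S$.

\paragraph{Approximation.}
Let $\eta=\epsilon/(2k)$. We \emph{prune} a set of points $p_S$ as follows. Classify them by the dyadic ranges of their two coordinates, treating zero as its own range. There are polynomially many classes. In each class, rescale the nonzero coordinates to $(1/2,1]$ and compute the convex hull. Cut its boundary into $O(\eta^{-1/2})$ arcs, each of which is a single edge or has both length and total turning at most $\sqrt\eta/2$. Keep the endpoints of the arcs.

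Each arc is within distance $\eta/4$ of its chord. So every point in the hull of the original set is approximated, within a factor $1\pm\eta$ in each coordinate, by a point in the hull of the pruned set. The pruned set has size $O^*(\eta^{-1/2})$.

For each group, start with $\{(1,1)\}$. At each stage, add the image of the current set under coordinatewise multiplication by $(\tau_1,\tau_0)$, and prune. This map is linear, so by induction the final hull approximates every $p_S$ within factors $(1\pm\eta)^k$.

Add the origin to each hull, scale its coordinates by $q_X/Q$ and $u_X/Q$, and form the Minkowski sum over groups by merging edges in order of direction. The sum contains a point within factors $(1\pm\eta)^k$ of the optimal $(r,y)$. The value of that point is at least $\big(\frac{1-\eta}{1+\eta}\big)^k\ge1-\epsilon$ times the optimum. By Observation~\ref{obs:convex}, one of the $O^*(\eta^{-1/2})$ vertices is at least as good. Each vertex is a sum of one retained point per group, so it is achieved by a policy.

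\paragraph{Exact solution for one group.}
By Observation~\ref{obs:convex}, some $p_S$ is optimal. Split the tests into two halves and write $r=r'r''$ and $W=W'W''$ accordingly, placing the group's weight in $W'$. The value is at least $v$ exactly when
\[
(1-\alpha)r'\cdot r''+(1-\alpha)r'W'\cdot r''W''-vW'\cdot W''\ge v-\alpha.
\]
For a fixed subset of the first half, this is a linear condition on the point $(r'',r''W'',W'')$. Given $s$ points in $\mathbb R^3$, any linear function can be maximized over them with $O(\log s)$ operations, after $O(s\log s)$ preprocessing~\cite{DK}. We can therefore test $v$, and find a witness, in time $O^*(2^{k/2})$. The possible values are rationals of polynomial length, so binary search finds the optimum.
\end{proof}

\section{An Alternate Model: Equal Opportunity at Every Stage}\label{sec:alt}
A regulator might require $M^i_X$ to be the same for all groups at each stage $i$. Precision can still be maximized efficiently, with no loss~\cite[Section 3.2]{BSV}, and bypassing all tests maximizes recall. As in~\cite[Theorem 4.1]{BSV}, the better of these two policies is a $2$-approximation. In this model the factor $2$ cannot be improved.

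\begin{thm}[\bf Optimality of the 2-Approximation]
Fix a rational $\alpha\in[1/2,1)$. If Equal Opportunity is required at every stage and the number of groups is part of the input, it is NP-hard to approximate the best value within any constant factor less than $2$.
\end{thm}
\begin{proof}
Fix a small rational $\delta>0$ and an integer $C\ge\delta^{-1}\ln(1/\delta)$. It is NP-hard to distinguish set systems that have a cover of size $t$ from those with no cover of size $Ct$~\cite{BGLR}. Let $\kappa=\alpha/(1-\alpha)\ge1$ and $p=1-\delta/t$. Create a stage for each of the $k$ sets, a group of weight $2\kappa/\delta$ for each element, and an extra group of weight $\kappa-1$. A set's test is $(p,0)$ on the groups of its elements and $(p,p(1-\delta/k))$ on all other groups.

We may take $N=n(M)$ throughout. Varying the common $M$ at one stage within $[0,p]$ or $[p,1]$ moves $(r,y)$ along a segment. By Observation~\ref{obs:convex}, some optimal policy therefore uses the same set $S$ of tests in all groups and bypasses the rest.

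A cover of size $t$ gives $r\ge1-\delta$ and $W\le\kappa-1$, for a value of at least $(1-\alpha)(2-\delta)$. Now suppose that there is no cover of size $Ct$. If $S$ misses an element, that group has ratio at least $1-\delta\ge1/2$. Then $W\ge\kappa/\delta$, and the value is at most $(1-\alpha)(1+\delta)$. If $S$ is a cover, then $r\le p^{Ct}\le\delta$, and the extra group gives $1+W\ge(1-\delta)\kappa$. The value is then at most $(1-\alpha)(1+3\delta)$. The gap tends to $2$ as $\delta\to0$.
\end{proof}

\section{Conclusions}
The exact algorithm of~\cite{BSV} can be improved to $O^*(2^k)$ and its FPTAS to $O^*(1/\epsilon)$. Under SETH neither exponent can be lowered, even by trading one parameter against the other. Dropping Equal Opportunity lowers the optimal exponent of $1/\epsilon$ from $1$ to $1/2$.

Our bound of $2^{(1-\delta)k}$ uses a number of groups that grows as $\delta$ shrinks. We do not know the best exact running time for any particular number of groups, and we do not claim that $2^{k/2}$ is optimal for one.

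\appendix
\section{Proofs from Section~\ref{sec:prelim}}\label{app:prelim}
\begin{proof}[Proof of Lemma~\ref{lem:one}]
Take a minimizing policy. We may assume that $N^i=n_i(M^i)$, where $n_i$ is the function of Observation~\ref{obs:stage} for stage $i$. Restrict each $M^i$ to a linear piece of $n_i$ that contains its current value. On that piece $n_i(M)=a_iM-b_i$ with $a_i,b_i\ge0$. Hence $\ln n_i(e^s)$ is concave in $s$, allowing the value $-\infty$.

In the variables $s_i=\ln M^i$, we are therefore minimizing a concave function subject to interval constraints and the single equation $\sum_is_i=\ln r$. The feasible set is a bounded polytope, because every $s_i\le0$. The minimum is attained at a vertex, where all but at most one of the $s_i$ lie in $\{\ln\tau^i_1,0\}$. Those stages use or bypass their tests.
\end{proof}

\section{Proofs from Section~\ref{sec:upper}}\label{app:upper}
\begin{proof}[Proof of the approximate version of Theorem~\ref{thm:fair}]
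Take an optimal policy of the form in Lemma~\ref{lem:one}, with parameters $r^*$ and $W^*$. Bypassing all tests shows that $\opt\ge1-\alpha$. It therefore suffices to find an Equal Opportunity policy with positive recall $r\ge r^*-\epsilon$ and with $W\le W^*$.

If $r^*\le\epsilon$, we can use all tests and thin to the least $\tpr$. This is the Opportunity Ratio policy of~\cite{BSV}, and it minimizes every ratio by Observation~\ref{obs:stage}. We include it among the candidates, and now assume $r^*>\epsilon$.

Let $\eta=\epsilon/(k+1)$. For each group and each choice of its randomized stage, build a list of partial policies. Start at that stage, with one entry $(M,n(M))$ for each positive multiple $M\le1$ of $\eta$. Process the other stages in turn, extending each entry by using or bypassing the test. After each extension, keep only an entry of least ratio among those whose $\tpr$ lies in the same interval $[j\eta,(j+1)\eta)$.

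Consider the correct choice of randomized stage, and compare the list with the optimal policy restricted to the first $i$ stages processed. Some entry has no larger ratio, and a $\tpr$ that is smaller by at most $i\eta$. For $i=1$ this follows from the monotonicity of $n(M)/M$. Each extension preserves it, and each trimming loses at most another $\eta$.

Finally, for each positive multiple $r$ of $\eta$, choose for each group an entry of least ratio with $\tpr\ge r$, if all groups have one, and thin it to $r$. The largest multiple not exceeding $r^*-k\eta$ has the required properties. The lists have $O(k/\epsilon)$ entries of polynomial length, and one sweep through the sorted lists makes all the choices.
\end{proof}

\end{document}
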